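\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Capacity of Anonymous Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $K \geq 2$ transmitters, which hold independent uniform messages and
share correlated randomness, must deliver its message over parallel noiseless
links, with zero error and without the receiver learning anything about who
sent it. Sun showed that the capacity of this problem is $1/K$, and that the
least correlated randomness needed at capacity is $1$ symbol per transmitter
and $K-1$ symbols in total, per message symbol. We obtain all three converse
bounds from one inequality, proved in a few lines with the chain rule. The proof
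uses neither linearity nor the value of the rate. It therefore also shows that
the total randomness bound holds for non-linear schemes of every positive rate,
a case that Sun left open.
\end{abstract}

\section{Introduction}
Encryption hides what is said, while anonymous communication hides who says it.
Chaum's dining cryptographers protocol \cite{Chaum} does the latter with
information theoretic security: everybody speaks, and shared keys make the true
sender look like the others. Sun \cite{Sun} determined the exact cost of this
task when $K \geq 2$ transmitters reach one receiver through parallel noiseless
links, decoding is error free, and anonymity is perfect. The purpose of this
paper is to give a simpler proof of that result.

Take $K=3$ and one-bit messages $W_1, W_2, W_3$, and let $\theta$ be the index
of the desired transmitter. In the scheme of \cite{Sun}, the transmitters hold
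bits $Z_1, Z_2, Z_3$ that are uniform subject to $Z_1+Z_2+Z_3=0$. Transmitter
$\theta$ sends $Z_\theta + W_\theta$, and each other transmitter sends its bit
$Z_i$. The three received bits add up to $W_\theta$, and their joint
distribution is uniform for every $\theta$. Each transmitter thus sends $1$ bit
and holds $1$ random bit, and $K-1=2$ random bits are used in all.

The work lies in showing that these costs cannot be lowered. The obstacle is
that a transmitter that is not desired may use its own message as free noise.
The converse in \cite{Sun} has three parts. The first bounds the rate. The second
bounds the randomness of linear schemes, by rank conditions and an induction. The
third bounds the randomness of general schemes of rate exactly $1/K$. It shows
that the received signal is uniform, then that the decoder is one-to-one in each
coordinate, and then, by contradiction, that the undesired signals do not depend
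on the messages. For lower rates, \cite{Sun} sketches a proof of the individual
randomness bound, and asks whether the undesired messages can reduce the total
randomness.

Our proof does not try to rule out the free noise. It subtracts it. Anonymity
forces every signal, even an undesired one, to carry a full message worth of
information about the desired message once the other signals are given. The
transmitter's own noise cannot supply this information, so it has to come from
the correlated randomness. Adding up over the undesired transmitters gives one
inequality (Lemma \ref{lem:main}) that replaces all three parts of the earlier
converse. It also answers the question above in the negative.

The tools we use are known. The model and the achievable scheme are from
\cite{Sun}, and the scheme is a form of the protocol in \cite{Chaum}. Using
anonymity to move a statement about the signals and the desired message from one
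value of $\theta$ to another is also from \cite[Section 7]{Sun}. Our first step
says that the signals form a $K$-out-of-$K$ secret sharing of the desired
message, and identity (\ref{eq:share}) below is the standard way to bound the
size of a share \cite{KGH, CDGV}. Our last step is the chain rule argument by
which Han's dual total correlation \cite{Han} bounds Wyner's common information
\cite{Wyner} from below; see \cite[Eq.~(5)]{LiElGamal} and
\cite[Proposition 4.7]{CMKZ}. The bound $K-1$ is also known for the dealer's
randomness in threshold secret sharing \cite{BDV}, where all the randomness is
counted, and for the keys in secure summation \cite{ZhaoSun}, where the converse
uses a constraint on input secrecy that the present model does not impose. Our
contribution is to combine these steps so that no structural analysis of the
scheme is needed. The proof below is self-contained and invokes none of these
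results.

{\it Notation: We write $[a:b]=\{a,a+1,\cdots,b\}$ and
$A_{a:b}=(A_a,\cdots,A_b)$, which is empty if $b<a$. The tuple $A_{\bar{i}}$ is
$A_{1:K}$ with $A_i$ removed. $A \sim B$ means that $A$ and $B$ have the same
distribution. All random variables are discrete, and entropies are in $p$-ary
units.}

\section{Problem Statement}\label{sec:model}
We recall the model of \cite{Sun}. Let $p$ be a prime and let $K \geq 2$. (With
one transmitter there is nothing to hide.) Transmitter $i \in [1:K]$ holds a
message $W_i$, uniform over $\mathbb{F}_p^L$ with $L \geq 1$, and a random
variable $Z_i$. The variables $Z_1,\cdots,Z_K$ may be arbitrarily correlated
with one another, but
\begin{equation}
W_1,\ \cdots,\ W_K \mbox{ and the tuple } Z_{1:K}
\mbox{ are mutually independent.} \label{eq:ind}
\end{equation}
When the desired index is $\theta=k$, Transmitter $i$ uses its link $N$ times to
send $X_i^{[k]} \in \mathbb{F}_p^N$, where
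\begin{equation}
X_i^{[k]} \mbox{ is a function of } (W_i,Z_i). \label{eq:enc}
\end{equation}
This function may depend on $i$ and $k$. The receiver observes
$Y^{[k]}=(X_1^{[k]},\cdots,X_K^{[k]})$ and applies a decoder $g$, which is the
same for all $k$. A scheme must satisfy, for all $k,k' \in [1:K]$,
\begin{align}
&\mbox{[Correctness]} && g(Y^{[k]}) = W_k, \label{eq:dec}\\
&\mbox{[Anonymity]} && Y^{[k]} \sim Y^{[k']}. \label{eq:anon}
\end{align}
Its rate, individual randomness size and total randomness size are
\begin{equation}
R=\frac{L}{KN}, \qquad \rho=\frac{H(Z_1)}{L}, \qquad \eta=\frac{H(Z_{1:K})}{L}.
\end{equation}
The capacity $C$ is the supremum of $R$ over all schemes. In \cite{Sun} the
entropies $H(Z_i)$ are taken to be equal. We do not need this, and will bound
each of them.

\section{Capacity of Anonymous Communications}
We prove Theorem 1 of \cite{Sun} in the following stronger form.

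\begin{theorem}\label{thm}
Let $K \geq 2$. In the model of Section \ref{sec:model}, with zero error and
perfect anonymity, every scheme, linear or not and of any positive rate,
satisfies
\begin{equation}
R \leq 1/K, \qquad \rho \geq 1, \qquad \eta \geq K-1,
\end{equation}
and there is a scheme that meets all three bounds with equality. In particular,
$C=1/K$, and the minimum randomness sizes of a capacity achieving scheme are
$\rho=1$ and $\eta=K-1$.
\end{theorem}

Section \ref{sec:ach} gives the scheme. Section \ref{sec:con} proves the three
bounds together.

\section{Proof of Theorem \ref{thm}: Achievability}\label{sec:ach}
We use the scheme of \cite{Sun}, written over $\mathbb{F}_p$. Let $L=N=1$, and
let $Z_{1:K}$ be uniform over the vectors in $\mathbb{F}_p^K$ with sum $0$. Set
\begin{equation}
X_k^{[k]}=Z_k+W_k, \qquad X_i^{[k]}=Z_i \ \ (i \neq k), \qquad
g(x_1,\cdots,x_K)=x_1+\cdots+x_K.
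\end{equation}
Given $W_k=w$, the vector $Y^{[k]}$ is uniform over the vectors with sum $w$.
This gives (\ref{eq:dec}). Since $W_k$ is uniform, it also shows that $Y^{[k]}$
is uniform over $\mathbb{F}_p^K$ for every $k$, which gives (\ref{eq:anon}).
Finally, $Z_1,\cdots,Z_{K-1}$ are i.i.d.\ uniform and determine $Z_K$, which is
uniform too. Hence $R=1/K$, $\rho=1$ and $\eta=K-1$.

\section{Proof of Theorem \ref{thm}: Converse on Rate and Randomness}\label{sec:con}
Fix any scheme. We study the case where Transmitter $K$ is desired, and
abbreviate $X_i=X_i^{[K]}$ and $Y=Y^{[K]}$.

\subsection{The idea when $K=3$}
This subsection is only an illustration, and the proof does not rely on it.
When $\theta=1$, the second and third signals are independent of the decoded
message, because their senders know nothing about $W_1$. By anonymity, this
remains true when $\theta=3$. So $(X_2,X_3)$ says nothing about $W_3$, while
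adding $X_1$ reveals all of it. The same holds with $X_1$ and $X_2$ exchanged.
Moreover, nothing the other transmitters hold predicts $X_i$ better than $Z_i$
does. Therefore
\begin{align*}
L &= H(X_1|X_2,X_3)-H(X_1|X_2,X_3,W_3) \leq H(X_1)-H(X_1|Z_1),\\
L &= H(X_2|X_1,X_3)-H(X_2|X_1,X_3,W_3) \leq H(X_2|X_1)-H(X_2|Z_2).
\end{align*}
The first line gives $N \geq L$ and $H(Z_1) \geq L$. The sum of the two lines
gives $H(Z_1,Z_2) \geq 2L$.

\subsection{Proof for arbitrary $K$}\label{sec:gen}
\begin{lemma}\label{lem:main}
For every $m \in [1:K-1]$, we have $I(X_{1:m};Z_{1:m}) \geq mL$.
\end{lemma}
{\it Proof:} Let $i \in [1:K]$. By (\ref{eq:dec}) and (\ref{eq:anon}),
$(Y,W_K) \sim (Y^{[i]},W_i)$. By (\ref{eq:enc}), $X_{\bar{i}}^{[i]}$ is a
function of $(W_{\bar{i}},Z_{1:K})$, which is independent of $W_i$ by
(\ref{eq:ind}). Hence
\begin{equation}
H(W_K|X_{\bar{i}}) = H(W_i|X_{\bar{i}}^{[i]}) = L. \label{eq:secret}
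\end{equation}
Since $X_i$ and $X_{\bar{i}}$ together determine $W_K$, it follows that
\begin{equation}
L = I(X_i;W_K|X_{\bar{i}}) = H(X_i|X_{\bar{i}})-H(X_i|X_{\bar{i}},W_K).
\label{eq:share}
\end{equation}
Now let $i \neq K$. Then $(X_{\bar{i}},W_K)$ is a function of
$(W_{\bar{i}},Z_{1:K})$. As conditioning cannot increase entropy,
(\ref{eq:share}) gives
\begin{align}
L &\leq H(X_i|X_{1:i-1})-H(X_i|W_{\bar{i}},Z_{1:K}) \label{eq:cond}\\
  &= H(X_i|X_{1:i-1})-H(X_i|Z_i). \label{eq:step}
\end{align}
The equality holds because $X_i$ is a function of $(W_i,Z_i)$ and $W_i$ is
independent of $(W_{\bar{i}},Z_{1:K})$, so that the conditional distribution of
$X_i$ given $(W_{\bar{i}},Z_{1:K})$ depends on $Z_i$ alone. Summing
(\ref{eq:step}) over $i \in [1:m]$ and using the chain rule,
\begin{equation}
mL \leq H(X_{1:m})-\sum_{i=1}^m H(X_i|Z_i)
\leq H(X_{1:m})-H(X_{1:m}|Z_{1:m}) = I(X_{1:m};Z_{1:m}).
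\end{equation}
\hfill\QED

Mutual information is at most the entropy of either argument. Taking $m=1$ and
$m=K-1$ in Lemma \ref{lem:main}, we obtain
\begin{equation}
N \geq H(X_1) \geq L, \qquad H(Z_1) \geq L, \qquad
H(Z_{1:K}) \geq H(Z_{1:K-1}) \geq (K-1)L.
\end{equation}
These are the bounds $R \leq 1/K$, $\rho \geq 1$ and $\eta \geq K-1$, so Theorem
\ref{thm} is proved.

\medskip
{\it Remark (Subsets): The constraints (\ref{eq:ind})--(\ref{eq:anon}) are
unchanged when the transmitters are relabeled. So any $m \leq K-1$ of the
variables $Z_i$ have joint entropy at least $mL$, and in particular
$H(Z_i) \geq L$ for every $i$. Likewise, if the links are used for different
numbers of symbols, each must carry at least $L$ symbols.}

{\it Remark (Structure at capacity): Lemmas 2 and 3 of \cite{Sun} are the
equality case of our proof. Let $N=L$. Then (\ref{eq:share}) forces
$H(X_i|X_{\bar{i}})=L$ for all $i$, so $Y$ is uniform. Also, (\ref{eq:step})
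forces $H(X_i|Z_i)=0$ for $i \neq K$, so the undesired signals are functions of
the correlated randomness. The latter can fail below capacity. For example, in
the scheme of Section \ref{sec:ach}, give each transmitter a further independent
uniform symbol $Z_i'$, and let it always append $W_i+Z_i'$ to its signal. The
received signal stays uniform and decodable, but every signal now depends on its
sender's message.}

{\it Remark (Private randomness): Suppose each encoder may also use a private
random variable $S_i$ that is not counted in $\rho$ or $\eta$, where
$S_1,\cdots,S_K$ are independent of one another and of $(W_{1:K},Z_{1:K})$. The
three bounds still hold. In the proof of Lemma \ref{lem:main}, replace
$W_{\bar{i}}$ by $(W_{\bar{i}},S_{\bar{i}})$ throughout, and $W_i$ by
$(W_i,S_i)$ in the justification of (\ref{eq:step}).}

\section{Conclusion}
For zero-error, perfectly anonymous communication from $K \geq 2$ transmitters
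over parallel noiseless links, the converse bounds on the rate, the individual
randomness and the total randomness all follow from the inequality
$I(X_{1:m};Z_{1:m}) \geq mL$ for $m$ undesired transmitters. This recovers Sun's
theorem, and shows that in this model neither a lower rate nor non-linear coding
can reduce the correlated randomness below $\rho=1$ and $\eta=K-1$.

\end{document}
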